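\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Dt}{\Delta}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{Exactness of Sparse SOS Relaxations:\\
a Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Nie and Demmel on the equality of the sparse
and dense sum of squares (SOS) bounds. That theorem assumes the running
intersection property and a representing measure for each block of an optimal
moment vector. We show that it is false as stated, using a quartic in three
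variables that can be checked by hand. The missing hypothesis is that the
measures agree on the overlaps. With this hypothesis restored, we prove the
theorem by taking one partial infimum per block, so the usual gluing of measures
is not needed. The quadratic case and the theorem on extracting minimizers are
true as stated, and we give short proofs of both.
\end{abstract}

\noindent{\bf Key words:} sum of squares, sparsity, running intersection
property, representing measure, variable elimination

\section{Introduction}

Consider the problem
\begin{equation}\label{prob}
f^*=\inf_{x\in\re^n} f(x),\qquad f(x)=\sum_{i=1}^m f_i(x_{\Dt_i}),
\end{equation}
where $f_i$ is a polynomial of degree $2d_i$ in the variables indexed by a block
$\Dt_i\subseteq\{1,\dots,n\}$. Put $d=\max_i d_i$. The dense SOS bound
$f^*_{sos}$ is the supremum of the numbers $\gamma$ for which $f-\gamma$ is a sum
of squares \cite{Las01}. The sparse bound $f^*_\Dt$ of Nie and Demmel \cite{ND}
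allows only squares of degree at most $2d$ that involve a single block. It is
much cheaper to compute, and clearly
\begin{equation}\label{chain}
f^*_\Dt\le f^*_{sos}\le f^*.
\end{equation}

The main theorem of \cite{ND} on the quality of this bound is the following. Its
terms are defined in Sections~2 and~3, and we use the numbering of the arXiv
version of \cite{ND}.

\begin{quote}
{\bf Statement} \cite[Theorem 3.3]{ND}. Let the blocks have the running
intersection property. If the sparse moment relaxation has an optimal solution
$y^*$ for which every $\M^{\Dt_i}_{d_i}(y^*)$ admits a representing measure
$\mu_i$, then $f^*_\Dt=f^*_{sos}$.
\end{quote}

\noindent
This statement is false, so it cannot be proved at its printed strength. The
argument in \cite{ND} notes that the $\mu_i$ share finitely many moments on each
overlap, and infers that they share their marginals there. That inference fails.
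We call the statement with agreement of marginals added as a hypothesis the
\emph{corrected theorem}.

\medskip\noindent
{\bf Prior work}\,
Sparse relaxations of this kind were introduced by Waki et al.\ \cite{WKKM}. Once
the marginals agree, the known proof glues the $\mu_i$ into a single measure on
$\re^n$ by Lasserre's lemma \cite[Lemma 6.4]{Las06}, whose finite version goes
back to Vorob'ev \cite{Vor}. The work lies in that lemma: one disintegrates the
measures into conditional distributions, multiplies these, and verifies the
marginals of the product. Nie et al.\ \cite{NQTZ} and Fantuzzi and Fuentes
\cite{FF} gave rank conditions on the overlaps that force the marginals to agree.
They also build a joint measure, and \cite{FF} gives an elementary construction
for finitely atomic $\mu_i$. Sun \cite[Section 2.2]{Sun} distinguishes explicitly
between shared moments and shared marginals, and handles the latter by Lasserre's
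lemma. We do not know of an earlier counterexample to the statement above.

The device we use instead, minimizing out the variables that belong to only one
block, is the basic step of nonserial dynamic programming \cite{BB}. The closest
use of it is by Grimm, Netzer and Schweighofer \cite[Lemma 3]{GNS}. They combined
it with uniform polynomial approximation on a compact set to remove gluing from
the proof of Lasserre's sparse Positivstellensatz. Our observation is that the
partial infimum can simply be integrated against the $\mu_i$. This needs no
compactness, continuity or approximation.

\medskip\noindent
{\bf Our contributions}\,
Theorem~\ref{main} is the corrected theorem, for arbitrary representing measures
and with the conclusion $f^*_\Dt=f^*_{sos}=f^*$. Its proof uses no conditional
distributions and no joint measure. The gluing lemma is replaced by the
inequality $\inf_z g(s,z)\le g(s,z)$, and the one duality fact needed is proved
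in Section~2. Example~\ref{cex} satisfies every hypothesis of the printed
statement but has $f^*_\Dt=0$ and $f^*_{sos}\ge 27/2$.

Two further results of \cite{ND} are proved with no added hypothesis.
Theorem~\ref{quad} is the quadratic case \cite[Corollary 3.6]{ND}, which was
deduced there from the false statement. Theorem~\ref{extract} is the extraction
theorem \cite[Theorem 3.10]{ND}.

\medskip\noindent
{\bf Outline}\,
Section~2 fixes notation and proves the duality lemma. Section~3 contains the
theorems and the counterexample, and Section~4 concludes.

\section{Preliminaries}

For $I\subseteq\{1,\dots,n\}$, let $\re^I$ be the space of vectors
$x_I=(x_j)_{j\in I}$; it is a single point if $I$ is empty. Let $\re[x_I]_k$ be
the space of polynomials in $x_I$ of degree at most $k$, and let
$\mathbf m_k(x_I)$ be the vector of its monomials. Measures are nonnegative Borel
measures, $\delta_a$ is the unit mass at $a$, and $g^+=\max(g,0)$.

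A function $g$ is \emph{upper semicontinuous} if every set $\{g<c\}$ is open.
Such functions are Borel measurable. Since unions of open sets are open, any
pointwise infimum of them is again upper semicontinuous.

\subsection{Moment matrices}

Let $V=\sum_i\re[x_{\Dt_i}]_{2d}$. A vector $y=(y_\alpha)$ indexed by the
monomials in $V$ corresponds to the linear functional $L_y$ on $V$ with
$L_y(x^\alpha)=y_\alpha$. For $k\le d$ and $I$ contained in a block, the moment
matrix is
\[
\M^I_k(y)=L_y\big(\mathbf m_k(x_I)\,\mathbf m_k(x_I)^T\big).
\]
A measure $\mu$ on $\re^I$ \emph{represents} $\M^I_k(y)$ if every
$p\in\re[x_I]_{2k}$ is $\mu$-integrable and $\int p\,d\mu=L_y(p)$. The sparse
moment relaxation is
\begin{equation}\label{mom}
f^*_\Sigma=\inf\big\{L_y(f):\ y_0=1,\ \ \M^{\Dt_i}_d(y)\succeq0\ \
(i=1,\dots,m)\big\}.
\end{equation}

\subsection{SOS certificates and duality}

Let $C\subseteq V$ be the convex cone generated by the squares $q^2$ with
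$q\in\re[x_{\Dt_i}]_d$ for some $i$. Then $f^*_\Dt=\sup\{\gamma:f-\gamma\in C\}$,
and $y$ is feasible for \eqref{mom} exactly when $L_y(1)=1$ and $L_y\ge0$ on $C$.
In particular $f^*_\Dt\le f^*_\Sigma$. The next lemma is standard conic duality,
included for completeness. The use of a Gaussian follows
\cite[Theorem 3.1]{ND}.

\begin{lem}\label{dual}
If \eqref{mom} has an optimal solution $y^*$, then $f-f^*_\Sigma\in C$. Hence
$f^*_\Dt=f^*_\Sigma=L_{y^*}(f)$.
\end{lem}

\begin{proof}
The elements of $C$ are the polynomials
$p=\sum_i\mathbf m_d(x_{\Dt_i})^TW_i\,\mathbf m_d(x_{\Dt_i})$ with $W_i\succeq0$.
The standard Gaussian measure has positive definite moment matrices, so the
Gaussian integral of $p$ is at least $c\sum_i\operatorname{tr}W_i$ for a fixed
$c>0$. Thus the $W_i$ stay bounded along a convergent sequence in $C$, and $C$ is
closed.

If $f-f^*_\Sigma\notin C$, some linear functional $L$ is nonnegative on $C$ and
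negative at $f-f^*_\Sigma$. Then $(L_{y^*}+L)/(1+L(1))$ is feasible for
\eqref{mom} and has value less than $f^*_\Sigma$, a contradiction.
\end{proof}

\section{The sparse SOS relaxation}

\subsection{Lower bound analysis}

The blocks have the \emph{running intersection property} if for each
$i=2,\dots,m$ there is an index $k(i)<i$ with
\begin{equation}\label{rip}
S_i:=\Dt_i\cap(\Dt_1\cup\dots\cup\Dt_{i-1})\subseteq\Dt_{k(i)}.
\end{equation}
In \cite{ND} this inclusion is strict. Our proofs do not need strictness, and our
counterexample has it.

\begin{thm}\label{main}
Assume \eqref{rip}. Let $y^*$ be optimal for \eqref{mom}, and let $\mu_i$
represent $\M^{\Dt_i}_{d_i}(y^*)$ for each $i$. If
\begin{equation}\label{marg}
\mu_i\text{ and }\mu_{k(i)}\text{ have the same marginal on }\re^{S_i}
\qquad(i=2,\dots,m),
\end{equation}
then $f^*_\Dt=f^*_{sos}=f^*$.
\end{thm}

\begin{proof}
Let $\gamma\in\re$, and let $g_i:\re^{\Dt_i}\to\re$ be upper semicontinuous with
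$\int g_i^+\,d\mu_i<\infty$, so that $\int g_i\,d\mu_i\in[-\infty,\infty)$. We
show by induction on $m$ that, for any probability measures satisfying
\eqref{marg},
\begin{equation}\label{key}
\sum_{i=1}^m g_i\ge\gamma\ \text{ on }\re^n
\qquad\Longrightarrow\qquad
\sum_{i=1}^m\int g_i\,d\mu_i\ge\gamma.
\end{equation}
This is clear for $m=1$. For $m>1$, put $k=k(m)$, write $x_{\Dt_m}=(s,z)$ with
$s=x_{S_m}$, and define the upper semicontinuous function
\[
h(s)=\inf_z g_m(s,z).
\]
The variables $z$ occur in no other block, so $g_1+\dots+g_{m-1}+h\ge\gamma$. In
particular $h$ is finite. By \eqref{marg} and $h\le g_m$,
\begin{equation}\label{step}
\int h\,d\mu_k=\int h\,d\mu_m\le\int g_m\,d\mu_m.
\end{equation}
These integrals are defined, since in the same way
$\int h^+d\mu_k=\int h^+d\mu_m\le\int g_m^+d\mu_m<\infty$. Apply the induction
hypothesis to the first $m-1$ blocks, with $g_k+h$ in place of $g_k$. Together
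with \eqref{step}, this gives \eqref{key}.

Now take $g_i=f_i$ and $\gamma=f^*$, which is finite by Lemma~\ref{dual} and
\eqref{chain}. The $\mu_i$ have mass $y^*_0=1$, so
\[
f^*_\Dt=L_{y^*}(f)=\sum_i\int f_i\,d\mu_i\ge f^*.
\]
Hence equality holds throughout \eqref{chain}.
\end{proof}

\begin{remark}\label{rem}
Suppose each $\mu_i$ represents $\M^{\Dt_i}_d(y^*)$. Then both marginals in
\eqref{marg} represent $\M^{S_i}_d(y^*)$, so they agree whenever this matrix has
only one representing measure. By the flat extension theorem, that is the case if
$\rank\M^{S_i}_d(y^*)=\rank\M^{S_i}_{d-1}(y^*)$; see \cite[Lemma 3.3]{FF}.

When $f^*$ is attained, Theorem~\ref{main} has a converse. If $f^*_\Dt=f^*=f(a)$,
then evaluation at $a$ is optimal for \eqref{mom}, and the measures
$\mu_i=\delta_{a_{\Dt_i}}$ satisfy \eqref{marg}.
\end{remark}

The next example shows that \eqref{marg} cannot be omitted, and so disproves
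\cite[Theorem 3.3]{ND}.

\begin{exm}\label{cex}
Let $\Dt_1=\{1,2\}$ and $\Dt_2=\{2,3\}$, so that $S_2=\{2\}\subsetneq\Dt_1$. Put
\[
\varphi(s,t)=12(t^2-s-3)^2+(st-2s-2t)^2,\qquad
f_1=\varphi(x_1,x_2),\qquad f_2=\varphi(x_3,-x_2).
\]
Here $d_1=d_2=d=2$.

\emph{The printed hypotheses hold, and $f^*_\Dt=0$.}
The polynomial $\varphi$ vanishes at $(-2,1)$, $(1,-2)$ and $(6,3)$. In the
coordinates $(x_1,x_2)$ and $(x_2,x_3)$ respectively, define
\begin{align*}
\mu_1&=\tfrac1{10}\big(5\,\delta_{(-2,1)}+4\,\delta_{(1,-2)}+\delta_{(6,3)}\big),\\
\mu_2&=\tfrac1{10}\big(5\,\delta_{(-1,-2)}+4\,\delta_{(2,1)}+\delta_{(-3,6)}\big).
\end{align*}
Then $\int f_i\,d\mu_i=0$ for $i=1,2$. Under both measures, the shared monomials
$1,x_2,x_2^2,x_2^3,x_2^4$ have integrals $1,0,3,0,15$. So the two measures define
a single vector $y^*$, feasible for \eqref{mom}, such that $\mu_i$ represents
$\M^{\Dt_i}_2(y^*)$. Since $f\in C$,
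\[
0\le f^*_\Dt\le f^*_\Sigma\le L_{y^*}(f)=0.
\]
Thus $y^*$ is optimal and $f^*_\Dt=0$.

\emph{The dense bound is positive.}
Write $x_1=u+v$, $x_2=t$, $x_3=u-v$, and set
\[
w=t^2-u-3,\qquad A=tu-2v-2t,\qquad B=tv-2u.
\]
Then $f_1=12(w-v)^2+(A+B)^2$ and $f_2=12(w+v)^2+(A-B)^2$. Therefore
\begin{align*}
\tfrac12f&=12w^2+12v^2+A^2+B^2\\
&=12w^2+(tu-4v-t)^2+(tv)^2+4u^2+t^2(3-2u).
\end{align*}
Since $t^2=w+u+3$, the last two terms add up to $2u^2-3u+9+w(3-2u)$. Completing
the square gives the identity
\[
\tfrac12f=\tfrac{27}4+(tu-4v-t)^2+(tv)^2+u^2+11w^2+\big(w-u+\tfrac32\big)^2.
\]
Hence $f^*_{sos}\ge 27/2>0=f^*_\Dt$.

The $x_2$-marginals of $\mu_1$ and $\mu_2$ have the disjoint supports
$\{1,-2,3\}$ and $\{-1,2,-3\}$, although their moments agree through degree four.
Each $\mu_i$ has three noncollinear atoms, so
$\rank\M^{\Dt_i}_1(y^*)=\rank\M^{\Dt_i}_2(y^*)=3$. The printed statement
therefore stays false even if every block is required to be flat.
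\end{exm}

For quadratics no hypothesis on measures is needed, because the partial infimum
is again quadratic. The resulting argument is the classical decomposition of
positive semidefinite matrices with chordal sparsity \cite{AHMR,GT,Kak}, written
for polynomials.

\begin{thm}\label{quad}
If $d=1$ and \eqref{rip} holds, then $f^*_\Dt=f^*_{sos}=f^*$.
\end{thm}

\begin{proof}
By \eqref{chain}, it suffices to show that $f\ge\gamma$ implies $f-\gamma\in C$
whenever all $f_i$ have degree at most two. A nonnegative polynomial of degree at
most two is a sum of squares of affine functions. This settles $m=1$.

For $m>1$, split $x_{\Dt_m}=(s,z)$ as before and write
$f_m=z^TQz+2b(s)^Tz+c(s)$, with $Q$ symmetric and $b$ affine. For each $s$ this
is bounded below in $z$, so $Q\succeq0$ and $b(s)$ lies in the range of $Q$. Thus
$h=\inf_zf_m=c-b^TQ^\dagger b$, where $Q^\dagger$ is the pseudoinverse, is a
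polynomial of degree at most two. Now
\[
f-\gamma=(f_m-h)+(f_1+\dots+f_{m-1}+h-\gamma),
\]
and both terms are nonnegative. The first is in $C$ by the case of one block. The
second is in $C$ by induction, after $h$ is added to $f_{k(m)}$.
\end{proof}

\subsection{Extraction of minimizers}

The matrix $\M^{\Dt_i}_d(y^*)\succeq0$ satisfies the \emph{flat extension
condition} if
\begin{equation}\label{flat}
\rank\M^{\Dt_i}_{\ell}(y^*)=\rank\M^{\Dt_i}_{\ell+1}(y^*)
\end{equation}
for some $\ell=\ell_i<d$. By the theorem of Curto and Fialkow \cite{CF} (see
\cite[Section 5]{Lau} for real variables), $\M^{\Dt_i}_{\ell+1}(y^*)$ then has a
unique representing measure, and this measure has finite support. The support is
the set $\mathcal X_{\Dt_i}$ of points extracted from the block. We use that
theorem only to define $\mathcal X_{\Dt_i}$.

The following result is \cite[Theorem 3.10]{ND}, without the unneeded condition
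on single coordinates. It does not require \eqref{rip}. A version with
constraints is \cite[Theorem 3.3]{NQTZ}. Where \cite{ND} splits $y^*$ into a
convex combination, we use the familiar complementary slackness argument.

\begin{thm}\label{extract}
Let $y^*$ be optimal for \eqref{mom}, and let every block satisfy \eqref{flat}.
If $x^*\in\re^n$ has $x^*_{\Dt_i}\in\mathcal X_{\Dt_i}$ for all $i$, then
$f(x^*)=f^*_\Dt=f^*$.
\end{thm}

\begin{proof}
Put $L=L_{y^*}$. By Lemma~\ref{dual}, $f-f^*_\Dt$ is a sum of squares $q^2$, with
each $q$ in some $\re[x_{\Dt_i}]_d$, and $L(f-f^*_\Dt)=0$. So $L(q^2)=0$ for each
of them. By \eqref{chain}, it suffices to show that $q(x^*)=0$.

Fix $q$ and its block $\Dt_i$, and let
$K=\{p\in\re[x_{\Dt_i}]_{\ell+1}:L(p^2)=0\}$, the kernel of
$\M^{\Dt_i}_{\ell+1}(y^*)$. Every $p\in K$ vanishes at $x^*$, because $L(p^2)$ is
the integral of $p^2$ against a measure with an atom at $x^*_{\Dt_i}$. If
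$\ell+1=d$, then $q\in K$ and we are done.

In general, \eqref{flat} says that
$\re[x_{\Dt_i}]_{\ell+1}=\re[x_{\Dt_i}]_{\ell}+K$. Using this repeatedly to lower
the degree, write $q=r+\sum_ja_jp_j$ in $\re[x_{\Dt_i}]$, with $\deg r\le\ell$,
$p_j\in K$ and $\deg a_j\le d-\ell-1$. The Cauchy--Schwarz inequality for $L$ on
$\re[x_{\Dt_i}]_d$ gives $L(rq)=0$ and $L\big((ra_j)p_j\big)=0$. Hence
$L(r^2)=0$. So $r\in K$ as well, and $q(x^*)=0$.
\end{proof}

In Example~\ref{cex} the extracted points of the two blocks never share their
$x_2$-coordinate, so no such $x^*$ exists.

\section{Conclusions and discussions}

The running intersection property and local representing measures do not force
$f^*_\Dt=f^*_{sos}$, even for two flat blocks of two variables each. Degree four
is the lowest even degree at which this can happen, by Theorem~\ref{quad}. When
the marginals agree, exactness follows from one partial infimum per block. Unlike
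gluing, this argument does not produce a joint measure, but the equality of the
bounds does not require one.

The proof also shows what the original argument lacked. In \eqref{step}, two
neighboring measures must give the same integral to the function $h$. The
relaxation only matches their integrals of polynomials of bounded degree. For
quadratic problems $h$ is such a polynomial, while in higher degree it need not
be a polynomial at all.

\end{document}
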